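\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\Et{\tilde{\mathbb E}}
\newcommand\Tt{\tilde T}
\newcommand\tens{\otimes}
\newcommand\bd{\trianglelefteq}
\newcommand\sca[1]{\langle #1\rangle}
\newcommand\spec[1]{\|#1\|_{\mathrm{spec}}}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\conv{conv}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator\Gen{Gen}

\theoremstyle{plain}
\newtheorem{sat}{Theorem}[section]
\newtheorem{lem}[sat]{Lemma}
\newtheorem{pro}[sat]{Proposition}
\newtheorem{kor}[sat]{Corollary}
\newtheorem{defi}[sat]{Definition}
\newtheorem{notation}[sat]{Notation}

\begin{document}

\title{Approximate Decomposition of Locally Well-Conditioned $3$-Tensors far beyond Kruskal's Bound}
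\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.}
Let $T=\sum_{i=1}^m\lambda_i\,a_i\tens b_i\tens c_i$ with real unit vectors $a_i,b_i,c_i$. If any $K$ of the $a_i$ are linearly independent, and likewise for the $b_i$ and the $c_i$, then by Kruskal's theorem $T$ determines its terms for $m\le \frac32K-1$. The known polynomial time algorithms for a superlinear number of terms are analysed for random components.

In this work, independence is replaced by its quantitative form: any $K$ vectors of the same mode have singular values in $[1/\kappa,\kappa]$, and the weights lie in $[1/\kappa,1]$. No randomness or incoherence is assumed. For $K\le m\le c\,\kappa^{-22}K^{5/4}$, a deterministic algorithm which solves polynomially many sums of squares programmes of constant degree recovers every term up to an error $O(\kappa^7m/K^{3/2})$. Among decompositions of this kind, the terms stay approximately unique up to $m\le c\,\kappa^{-9}K^{3/2}$. If the factor matrices have squared spectral norm at most $\sigma$, the algorithm needs only $K\ge C\kappa^{80}\sigma^4$, whatever the rank and the dimension. An error of order $K^{-1/2}$ is unavoidable. The algorithm alternates between generating higher moments from $T$ and spending them on a reweighting.
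\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{When does a tensor determine its terms?}
Suppose we are given
\begin{align}\label{eq:dec}
T=\sum_{i=1}^m\lambda_i\,a_i\tens b_i\tens c_i\ \in\ \R^n\tens\R^n\tens\R^n
\end{align}
with unit vectors $a_i,b_i,c_i$, and we want the $m$ summands back. We call the summands the \emph{terms} and the vectors the \emph{components}. The components are the columns of the \emph{factor matrices} $A,B,C\in\R^{n\times m}$. For $A=B=C$ and positive weights, the task is to recover a finitely supported measure on the sphere from its third moment.

The \emph{Kruskal rank} of a matrix is the largest $K$ such that any $K$ columns are linearly independent. If all three factor matrices have Kruskal rank at least $K$ and $2m+2\le 3K$, then \eqref{eq:dec} is the only decomposition with $m$ terms \cite{Kru77}. This inequality cannot be improved \cite{Der13}. It asks for independence of sets which contain two thirds of all components. We will see that far smaller sets suffice for approximate recovery, provided they are independent in a quantitative sense.

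\paragraph{Undercomplete tensors and slices of rank one}
Let us first recall why linear independence helps. If the $c_i$ are independent, there is a vector $y$ with $\lambda_j\sca{c_j,y}=\delta_{ij}$, and the \emph{slice}
\[
T(\cdot,\cdot,y)=\sum_{j=1}^m\lambda_j\sca{c_j,y}\,a_jb_j^T
\]
equals $a_ib_i^T$. If the $a_j$ and the $b_j$ are independent as well, every slice of rank one is a multiple of such a matrix.

For $m>n$ such a $y$ need not exist. However, the spectral norm of a slice is controlled by its \emph{largest} coefficient, times $\spec A\spec B$. So it is enough to make the unwanted coefficients uniformly small, and quantitative independence of small sets achieves this. The terms then show up as slices which are close to rank one in spectral norm. The difficulty is to find these slices.

\paragraph{Overcomplete tensors and the degree problem}
Our starting point is the thesis of Taveira Blomenhofer \cite{TB18}. Building on \cite{BKS15}, it isolates a component by a sum of squares (SOS) weight function, which is found by maximising a \emph{discriminatory polynomial}. A weight which singles out one among $m$ points has high degree, so the method consumes moments of high order. The thesis asks whether, and for which tensors, it can be combined with an SOS procedure that generates higher ``fake moments'' from a $3$-tensor. It also asks for deterministic choices of the discriminatory polynomial.

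\paragraph{Regenerating moments}
We give such a combination for the class of tensors described above. An SOS programme of constant degree describes the slices of almost rank one. We prove that the moments of each of its solutions are close to the moments of a true probability measure on the components. These moments pay for a single mild reweighting, which concentrates the measure a little. From the result we compute a new discriminatory polynomial and solve the programme again. This restores the degree that was spent, and the error is again that of a single solution. A potential function shows that the process ends at one component.

\section{Overview}

\subsection{Outline of this Paper}
Section~\ref{sec:prelim} contains examples and the rules by which we calculate with fake moments. In Section~\ref{sec:unique} we construct the slices of almost rank one, prove approximate uniqueness and show that exact uniqueness fails. Section~\ref{sec:alg} develops the algorithm: first the generation of moments, then the choice of discriminatory polynomials, and finally the recovery of one term and of all terms.

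\subsection{Results and Related Work}

\begin{defi}[Regular decompositions]\label{def:reg}
Let $K\ge2$ be an integer, $\kappa\ge2$ and $\sigma\ge1$. A matrix $A$ with unit columns is \emph{$(K,\kappa,\sigma)$-regular} if $\spec A^2\le\sigma$ and
\begin{align}\label{eq:local}
\kappa^{-1}\|z\|\le\|Az\|\le\kappa\|z\|\qquad\text{for all $z$ with at most $K$ nonzero entries.}
\end{align}
The decomposition \eqref{eq:dec} is \emph{$(K,\kappa,\sigma)$-regular} if $A,B,C$ are, and $\kappa^{-1}\le\lambda_i\le1$ for all $i$.
\end{defi}

The lower bound in \eqref{eq:local} is the robust Kruskal rank of \cite{BCV14}. Both bounds together form the restricted isometry property \cite{CT05}, except that $\kappa$ does not have to be close to $1$. The three factor matrices may depend on each other in any way, so symmetric tensors are included.

We measure noise by $\|N\|_\flat$, the spectral norm of $N$ as an $n^2\times n$ matrix. Running times refer to real arithmetic in which semidefinite programmes of polynomial size and eigenvalue problems are solved exactly, as for the SOS algorithms of \cite{TB18}. We do not analyse bit complexity.

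\begin{sat}[Recovery]\label{thm:main}
There are an absolute constant $c>0$ and a deterministic algorithm with the following property. Let $T$ have a $(K,\kappa,\sigma)$-regular decomposition \eqref{eq:dec}, let $\|\Tt-T\|_\flat\le\nu$, and suppose that
\begin{align}\label{eq:hyp}
\omega:=\frac{\sigma}{\sqrt K}+\nu\qquad\text{satisfies}\qquad \sigma\omega\le c\,\kappa^{-40}.
\end{align}
On input $\Tt,K,\kappa,\sigma,\nu$, the algorithm runs in time polynomial in $n$ and $\kappa$. It returns exactly $m$ tensors $\hat T_1,\dots,\hat T_m$ of rank one such that, after renumbering,
\[
\|\hat T_i-\lambda_i\,a_i\tens b_i\tens c_i\|\le 500\,\kappa^5\omega\qquad\text{for all } i.
\]
\end{sat}

Here $\|\cdot\|$ is the Frobenius norm. Neither $m$ nor $n$ occurs in \eqref{eq:hyp}. Without noise the condition reads $K\ge c^{-2}\kappa^{80}\sigma^4$, so for bounded $\kappa$ and $\sigma$ a \emph{constant} Kruskal rank is enough. For uniqueness, $K$ has to grow only like $\sigma^2$.

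\begin{sat}[Approximate uniqueness]\label{thm:unique}
Let $T$ and $T'$ have $(K,\kappa,\sigma)$-regular decompositions, let $\|T-T'\|_\flat\le\nu$, and suppose that $\omega:=\sigma/\sqrt K+\nu\le\kappa^{-7}/100$. Then the two decompositions have the same number of terms, and the terms can be matched so that partners differ by at most $84\,\kappa^7\omega$.
\end{sat}

The parameter $\sigma$ can be eliminated. Splitting the columns into groups of size at most $K$ shows that \eqref{eq:local} implies $\spec A^2\le\kappa^2\lceil m/K\rceil$. For $m\ge K$ we may thus take $\sigma=2\kappa^2m/K$, which gives the following.

\begin{kor}\label{kor:rank}
Let $A,B,C$ satisfy \eqref{eq:local}, let $\kappa^{-1}\le\lambda_i\le1$ and $m\ge K$. There is an absolute constant $c'>0$ such that:
\begin{enumerate}[(a)]
\item If $m\le c'\kappa^{-22}K^{5/4}$, all terms can be computed from $T$ in deterministic polynomial time up to an error $1000\,\kappa^7m/K^{3/2}$.
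\item If $m\le c'\kappa^{-9}K^{3/2}$, any other decomposition of $T$ with at most $m$ terms and the same bounds on factors and weights has the same terms, up to an error $168\,\kappa^9m/K^{3/2}$.
\end{enumerate}
\end{kor}

For bounded $\kappa$ and $\sigma$, the noiseless error $O(K^{-1/2})$ in both theorems is optimal.

\begin{pro}[Limit of accuracy]\label{pro:sharp}
There is $c''>0$ such that for infinitely many $K$ some symmetric tensor has two $(K,2,4)$-regular decompositions, each with $O(K)$ terms, in which every term of the first has distance at least $c''K^{-1/2}$ from every term of the second.
\end{pro}

\paragraph{Related work}
Bhaskara, Charikar and Vijayaraghavan \cite{BCV14} proved a robust form of Kruskal's theorem within Kruskal's range. Algorithms for mildly overcomplete $3$-tensors are due to Chen and Rademacher \cite{CR20} and to Koiran \cite{Koi24}, and Sivan \cite{Siv26} gives a polynomial time algorithm under Kruskal's condition. Kothari, Moitra and Wein \cite{KMW24} reach $m\le(2-\varepsilon)n$ for generic components. These results recover the terms exactly in the absence of noise, and all of them have $m\le2n$.

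For incoherent components, Anandkumar, Ge and Janzamin \cite{AGJ14} prove local convergence up to $m=o(n^{3/2})$, and obtain a polynomial time algorithm for $m=O(n)$. For random components, $m=n^{3/2}/\operatorname{polylog}n$ is reached in quasi-polynomial time by Ge and Ma \cite{GM15} and in polynomial time by Ma, Shi and Steurer \cite{MSS16}. See \cite{HSSS16,DOLST22} for faster methods and \cite{Spec26} for recent work on the random model. The worst-case overcomplete results of \cite{MSS16,HSS19} need tensors of order at least four.

To our knowledge, Theorem~\ref{thm:main} is the first polynomial time guarantee at order three which allows $n^{1+\Omega(1)}$ terms under a deterministic hypothesis of Kruskal type. For random components its exponent $5/4$ is weaker than the known exponent $3/2$.

Several ingredients come from elsewhere. Slices of low rank already drive Kruskal's proof. Lemma~\ref{lem:testimony} is a standard dual certificate of compressed sensing, see \cite{CT05,CRT06,JN11}. Rounding by reweighting goes back to \cite{BKS15}. Matrix constraints in SOS programmes and constraints which exclude known components are used in \cite{MSS16}. Our linear reweighting is a step of the kind used in stochastic localisation \cite{Eld13}, and maximising a convex function by repeated linearisation is the generalised power method \cite{JNRS10}. The words ``testimony'' and ``discriminatory polynomial'' are borrowed from \cite{TB18}. The main new steps are Theorem~\ref{thm:gen}, which needs no SOS certificate for \eqref{eq:local}, and Lemma~\ref{lem:progress}, whose gain is independent of $m$, $n$ and $\sigma$.

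\section{Preliminaries}\label{sec:prelim}

\begin{notation}
We write $[m]=\{1,\dots,m\}$. For vectors, matrices and tensors, $\sca{\cdot,\cdot}$ and $\|\cdot\|$ are the Euclidean scalar product and norm of the entries. The nuclear norm $\|\cdot\|_*$ of matrices is dual to $\spec\cdot$. Tensors are also read as trilinear forms. Note that $|N(x,y,z)|\le\|N\|_\flat\|x\|\|y\|\|z\|$. The letters $U,V,Y$ denote vectors of $n$ unknowns each. The following abbreviations are used throughout:
\[
\mu:=\frac{2\kappa^2}{\sqrt K},\qquad \eta:=2\kappa^3\omega,\qquad \delta:=4\kappa^4\omega .
\]
\end{notation}

\subsection{Regular Decompositions}

We record two consequences of Definition~\ref{def:reg}. First, \eqref{eq:local} applied to two columns gives
\begin{align}\label{eq:sep}
\|a_i\pm a_j\|\ge\sqrt2/\kappa,\qquad |\sca{a_i,a_j}|\le1-\kappa^{-2}\qquad(i\ne j).
\end{align}
Second, let $x\in\R^n$ and let $S$ index the $\min(K,m)$ largest values of $|\sca{a_j,x}|$. Then
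\begin{align}\label{eq:tail}
\sum_{j\in S}\sca{a_j,x}^2\le\kappa^2\|x\|^2,\qquad\text{and hence}\qquad |\sca{a_j,x}|\le\frac{\kappa\|x\|}{\sqrt K}\quad\text{for } j\notin S.
\end{align}
Changing the signs of two components of the same term affects neither the term nor regularity. We will do this freely.

The following examples show the scope of the definition. They are not used in the proofs.
\begin{enumerate}[(a)]
\item A union of $\sigma$ orthonormal bases with mutual scalar products at most $1/(2K)$ in absolute value is $(K,2,\sigma)$-regular, by Gershgorin's theorem.
\item For $n\le m\le n^2$, a Gaussian matrix with normalised columns is with high probability regular with $\kappa=2$, $K=\Omega(n/\log n)$ and $\sigma=O(m/n)$, see \cite{CT05}. So \eqref{eq:hyp} can hold with $m$ of order $n^{5/4}/(\log n)^{1/4}$.
\item Let $A$ be $(K,\kappa,\sigma)$-regular. Let $M$ be any block diagonal matrix with blocks of size at most $k\le K/2$ and singular values in $[1/\kappa',1]$. The columns of $AM$ have lengths in $[1/(\kappa\kappa'),\kappa]$. After normalising them we get a $(\lfloor K/k\rfloor,\kappa^2\kappa',\sigma\kappa^2\kappa'^2)$-regular matrix.
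\end{enumerate}
By (c), every component may have a neighbour at scalar product $0.99$. This matters for methods which look for maxima of the tensor on the sphere. For orthonormal $f,f'$ and small $t$, the cubic $\sca{f+tf',x}^3+\sca{f-tf',x}^3$ has its maximum at $f$, which is neither of its components.

\subsection{Calculating with Fake Moments}\label{sec:rules}

A \emph{pseudo-expectation} of degree $2D$ is a linear functional $\Et$ on the polynomials of degree at most $2D$ with $\Et[1]=1$ and $\Et[q^2]\ge0$ whenever $\deg q\le D$. Its values on monomials are the fake moments. The map $f\mapsto(\Et\|f\|^2)^{1/2}$ is a seminorm on vectors of polynomials, and the Cauchy--Schwarz inequality holds.

For a vector $f$ of polynomials and a number $b\ge0$ we write
\[
f\bd b\quad:\Longleftrightarrow\quad \Et[q^2\|f\|^2]\le b^2\,\Et[q^2]\ \text{ for all polynomials } q.
\]
If $f\bd b$, $f'\bd b'$ and $M$ is a constant matrix, then
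\begin{align}\label{eq:rules}
f+f'\bd b+b',\qquad Mf\bd\spec M\,b,\qquad f\tens f'\bd bb',\qquad \sca{f,f'}\bd bb'.
\end{align}
The first rule is the triangle inequality for $qf$ and $qf'$. The second holds because $\spec M^2\|f\|^2-\|Mf\|^2$ is a sum of squares. For the third, apply $f\bd b$ with the multipliers $qf'_k$ and sum over $k$. The fourth follows from the third, since $\|f\|^2\|f'\|^2-\sca{f,f'}^2$ is a sum of squares.

Such statements are meant for all $q$ up to some degree, and a rule lowers this degree by at most the degrees of $f$ and $f'$. We will chain a bounded number of rules, applied to polynomials of bounded degree. Hence one sufficiently large absolute constant $D$ serves for the whole paper. We fix it now.

\section{Testimonies and Approximate Uniqueness}\label{sec:unique}

From now on \eqref{eq:dec} is $(K,\kappa,\sigma)$-regular and $\Tt=T+N$ with $\|N\|_\flat\le\nu$.

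\subsection{Finding Linear Testimonies}

A testimony for a component is a linear form which is large on that component and small on all the others. Testimonies occur only in the analysis.

\begin{lem}\label{lem:testimony}
For each $i$ there is $a_i^*\in\R^n$ with $\|a_i^*\|\le\kappa$, $\sca{a_i^*,a_i}=1$ and $|\sca{a_i^*,a_j}|\le\mu$ for $j\ne i$. It satisfies
\begin{align}\label{eq:slice}
\spec{\Tt(a_i^*,\cdot,\cdot)-\lambda_ib_ic_i^T}\le2\kappa^2\omega .
\end{align}
There are vectors $b_i^*$ and $c_i^*$ with the same properties for the other two modes.
\end{lem}

\begin{proof}
Let $z\in\R^m$. Sort the indices $j\neq i$ by decreasing $|z_j|$ and cut them into blocks $S_1,S_2,\dots$ of size $K-1$, the last one possibly shorter. Then $\|z_{S_{l+1}}\|\le\|z_{S_l}\|_1/\sqrt{K-1}$. By \eqref{eq:local},
\[
|z_i|\le\kappa\|Az_{\{i\}\cup S_1}\|\le\kappa\|Az\|+\kappa^2\sum_{l\ge2}\|z_{S_l}\|\le\kappa\|Az\|+\mu\sum_{j\ne i}|z_j| .
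\]
The right hand side is the support function of the compact convex set
\[
\{A^Tx+e\ \mid\ \|x\|\le\kappa,\ e_i=0,\ \|e\|_\infty\le\mu\}.
\]
So this set contains the $i$-th standard basis vector, and the corresponding $x$ is our $a_i^*$.

The matrix in \eqref{eq:slice} equals $B\Lambda C^T+N(a_i^*,\cdot,\cdot)$, where $\Lambda$ is diagonal with entries at most $\mu$ in absolute value. Its norm is at most $\sigma\mu+\kappa\nu\le2\kappa^2\omega$.
\end{proof}

\subsection{Slices of Almost Rank One}

Consider the matrix of polynomials
\[
R:=\Tt(\cdot,\cdot,Y)-UV^T
\]
and the system
\begin{align}\label{eq:system}
\|U\|=\|V\|=1,\qquad\|Y\|\le\kappa^2,\qquad\spec R\le\eta .
\end{align}
By Lemma~\ref{lem:testimony}, the point $(a_i,b_i,c_i^*/\lambda_i)$ solves \eqref{eq:system} for every $i$. To compare an arbitrary solution with these points, we define the polynomials
\begin{gather*}
\alpha_i:=\sca{a_i,U},\qquad\beta_i:=\sca{b_i,V},\qquad \alpha_i^*:=\sca{a_i^*,U},\qquad\beta_i^*:=\sca{b_i^*,V},\\
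t_i:=\lambda_i\sca{c_i,Y},\qquad w_i:=t_i\alpha_i\beta_i .
\end{gather*}
The vector $\Tt(\cdot,b_i^*,Y)$ can be computed in two ways: from the slice at $Y$, and from the slice at $b_i^*$. The same goes for $\Tt(a_i^*,\cdot,Y)$. This yields the polynomial identities
\begin{align}\label{eq:key}
\beta_i^*U-t_ia_i=M_iY-Rb_i^*,\qquad \alpha_i^*V-t_ib_i=M_i'Y-R^Ta_i^*,
\end{align}
where $M_i,M_i'$ are constant matrices of spectral norm at most $2\kappa^2\omega$, by \eqref{eq:slice}. At a solution of \eqref{eq:system}, both right hand sides have norm at most $2\kappa^4\omega+\kappa\eta=\delta$. So $U$ is almost parallel to $a_i$ as soon as $t_i$ is not small. To see that some $t_i$ is not small, we will use
\begin{align}\label{eq:sum}
\sum_{i=1}^mw_i=T(U,V,Y)=\|U\|^2\|V\|^2+\sca{U,RV}-N(U,V,Y).
\end{align}

Once two components of a term are known, the third one and the weight come out of a convex problem.

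\begin{lem}\label{lem:third}
Let $d\ge2\kappa^2\omega$, and let $\hat a,\hat b$ be unit vectors within distance $d$ of $\pm a_i$ and $\pm b_i$, respectively. Then there are $x,h\in\R^n$ with
\begin{align}\label{eq:third}
\|x\|\le\kappa,\quad\|h\|\le1,\quad|\sca{x,\hat a}-1|\le\kappa d,\quad\spec{\Tt(x,\cdot,\cdot)-\hat bh^T}\le2d .
\end{align}
Every such pair satisfies $\|\hat a\tens\hat b\tens h-\lambda_i\,a_i\tens b_i\tens c_i\|\le7\kappa d$.
\end{lem}

\begin{proof}
We may assume that both signs are $+$. Then $(a_i^*,\lambda_ic_i)$ is a solution by \eqref{eq:slice}. Now let $(x,h)$ be any solution. The vector $\Tt(x,b_i^*,\cdot)$ is within $\kappa d$ of $\sca{x,a_i}\lambda_ic_i$ by Lemma~\ref{lem:testimony}, and within $2\kappa d$ of $\sca{\hat b,b_i^*}h$ by \eqref{eq:third}. Moreover $|\sca{x,a_i}-1|\le2\kappa d$ and $|\sca{\hat b,b_i^*}-1|\le\kappa d$. Hence $\|h-\lambda_ic_i\|\le6\kappa d$, and the two tensors differ by at most $2d+6\kappa d\le7\kappa d$.
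\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Take $\Tt=T'$ and mark the data of its decomposition by primes. Fix an index $j$ of this decomposition. By Lemma~\ref{lem:testimony} for $T'$, the point $(a_j',b_j',c_j'^*/\lambda_j')$ solves \eqref{eq:system}. We evaluate all polynomials there.

By \eqref{eq:sum}, $\sum_iw_i\ge1-\eta-\kappa^2\nu\ge1-\delta$. Let $S$ index the $\min(K,m)$ largest values of $|\sca{c_i,Y}|$. We have $\sum_{i\in S}|\alpha_i\beta_i|\le\kappa^2$ and $\sum_{i}|\alpha_i\beta_i|\le\sigma$. Also $|t_i|\le\kappa^3/\sqrt K$ outside $S$, by \eqref{eq:tail}. Therefore
\[
1-\delta\le\kappa^2\max_i|t_i|+\kappa^3\omega ,
\]
and some $i$ has $|t_i|\ge1/(2\kappa^2)$. By \eqref{eq:key}, $a_i$ is within $2\kappa^2\delta$ of the line through $a_j'$, and $b_i$ is within $2\kappa^2\delta$ of the line through $b_j'$. As these are unit vectors, $a_j'$ and $b_j'$ are within $d:=3\kappa^2\delta=12\kappa^6\omega$ of $\pm a_i$ and $\pm b_i$.

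The pair $(x,h)=(a_j'^*,\lambda_j'c_j')$ solves \eqref{eq:third} for $\hat a=a_j'$ and $\hat b=b_j'$. By Lemma~\ref{lem:third}, the $j$-th term of $T'$ and the $i$-th term of $T$ differ by at most $84\kappa^7\omega$. Since $2d<\sqrt2/\kappa$, the map $j\mapsto i$ is injective by \eqref{eq:sep}. Exchanging $T$ and $T'$ shows that the numbers of terms agree, so the map is a bijection.
\end{proof}

\subsection{Failure of Exact Uniqueness}

\begin{proof}[Proof of Proposition~\ref{pro:sharp}]
Let $c_1\le1/4$ be a small constant, $n$ large and $K=\lfloor c_1n\rfloor$. We first find an orthogonal matrix $H$ which fixes the all-ones vector $\mathbf 1$ and whose $K\times K$ submatrices have spectral norm at most $1/2$.

Put $H=\frac1n\mathbf 1\mathbf 1^T+O$, where $O$ is a Haar distributed orthogonal map of $\mathbf 1^\perp$, extended by zero. For fixed unit vectors $x,y$, concentration on the sphere bounds the probability of $|\sca{x,Oy}|>1/8$ by $2e^{-(n-1)/128}$. Take $\frac14$-nets of size $9^K$ in the unit spheres of all $K$-dimensional coordinate subspaces. They contain at most $(9en/K)^{2K}$ pairs. For small $c_1$, a union bound thus gives an $O$ whose $K\times K$ submatrices have norm at most $1/4$. The first summand of $H$ contributes at most $K/n\le1/4$.

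Let $e_0,\dots,e_n$ be the standard basis of $\R^{n+1}$ and $h_j=He_j$ for $j\in[n]$. We have $\sum_je_j=\sum_jh_j$ and $\sum_je_je_j^T=\sum_jh_jh_j^T$, with sums over $j\in[n]$. Expanding the cubes shows that
\[
T=\frac12\sum_{j=1}^n(e_j+te_0)^{\tens3}+\frac12\sum_{j=1}^n(-h_j-te_0)^{\tens3}
\]
does not depend on $t$. Let $0\le t\le n^{-1/2}$. The Gram matrix of any $K$ of these $2n$ vectors has its eigenvalues in $[\frac12,\frac32+Kt^2]$, and the full Gram matrix has norm at most $2+2nt^2\le4$. After normalisation the weights are $\frac12(1+t^2)^{3/2}\in[\frac12,1]$. So each of these decompositions is $(K,2,4)$-regular. For $t=0$ all terms lie in $(e_0^\perp)^{\tens3}$. For $t=n^{-1/2}$ each term has distance at least $t/2$ from that subspace.
\end{proof}

\section{Efficient Decomposition via Regenerated Moments}\label{sec:alg}

Throughout this section we assume \eqref{eq:hyp} with a sufficiently small $c$.

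\subsection{Guarantees for the Generating Programme}

Put $\gamma:=1/(2\kappa^2)$. Suppose that for the indices $j$ in some set $J\subseteq[m]$ we already have unit vectors $\hat a_j$ within distance $\gamma$ of $\pm a_j$. The programme $(P_J)$ asks for a pseudo-expectation $\Et$ of degree $2D$ in $U,V,Y$ such that
\begin{enumerate}[(P1)]
\item $\Et[q(\|U\|^2-1)]=\Et[q(\|V\|^2-1)]=0$,
\item $\Et[q^2(\kappa^4-\|Y\|^2)]\ge0$,
\item $\Et\|Rh\|^2\le\eta^2\,\Et\|h\|^2$ and $\Et\|R^Th\|^2\le\eta^2\,\Et\|h\|^2$,
\item $\Et[q^2(1-\gamma-\sca{\hat a_j,U}^2)]\ge0$ for all $j\in J$.
\end{enumerate}
Here $q$ runs over all polynomials and $h$ over all vectors of polynomials that the degree permits. The conditions (P2)--(P4) say that certain quadratic forms in the coefficients of $q$ or $h$ are positive semidefinite. Since $m=\|A\|^2\le\sigma n$, this is a semidefinite programme of size $n^{O(1)}$. Its feasible set is compact by (P1) and (P2).

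For $i\notin J$, evaluation at $(a_i,b_i,c_i^*/\lambda_i)$ is feasible. Indeed, this point solves \eqref{eq:system}, and $|\sca{\hat a_j,a_i}|\le1-\gamma$ by \eqref{eq:sep}. The next theorem is an approximate converse. A \emph{test polynomial} is one of the form
\[
f(U)=\sca{U^{\tens2k},F\,U^{\tens2l}},\qquad k,l\ge0,\quad k+l\le6,\quad\spec F\le1 .
\]

\begin{sat}[Fake moments are almost true moments]\label{thm:gen}
Let $\varepsilon:=600\,\kappa^8\sigma\omega$. For every feasible $\Et$ of $(P_J)$ there is a probability vector $(p_i)_{i\in[m]\setminus J}$ such that
\[
\Big|\Et[f]-\sum_{i\notin J}p_if(a_i)\Big|\le\varepsilon\qquad\text{for all test polynomials } f .
\]
In particular, $(P_J)$ is feasible if and only if $J\ne[m]$.
\end{sat}

\begin{proof}
We show that the squares $w_i^2$ almost form a partition of unity, and that the weight $w_i^2$ concentrates on $\pm a_i$. We use the rules \eqref{eq:rules} and calculate modulo $\|U\|^2-1$ and $\|V\|^2-1$, as (P1) allows. The constraints give $U,V\bd1$, $Y\bd\kappa^2$, $RV\bd\eta$ and $Rb_i^*,R^Ta_i^*\bd\kappa\eta$. Consequently $\alpha_i,\beta_i\bd1$, $\alpha_i^*\bd\kappa$ and $t_i,w_i\bd\kappa^2$, and $f\bd1$ for test polynomials.

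\emph{Step 1: Relations for a fixed index.} From \eqref{eq:key} we get
\begin{align}\label{eq:rel1}
\beta_i^*U-t_ia_i\bd\delta,\qquad\alpha_i^*V-t_ib_i\bd\delta .
\end{align}
Take the scalar product of the first vector with $U$ and with $a_i^*$, and of the second with $V$:
\begin{align}\label{eq:rel2}
\beta_i^*-t_i\alpha_i\bd\delta,\qquad\alpha_i^*\beta_i^*-t_i\bd\kappa\delta,\qquad\alpha_i^*-t_i\beta_i\bd\delta .
\end{align}
It follows that
\begin{align}
t_i-t_i^2\alpha_i\beta_i&=(t_i-\alpha_i^*\beta_i^*)+\alpha_i^*(\beta_i^*-t_i\alpha_i)+t_i\alpha_i(\alpha_i^*-t_i\beta_i)\bd3\kappa^2\delta,\label{eq:idem}\\
t_i(a_i-\alpha_iU)&=(t_ia_i-\beta_i^*U)+(\beta_i^*-t_i\alpha_i)U\bd2\delta .\label{eq:par}
\end{align}
Modulo $\|U\|^2-1$ we have $\|U^{\tens2}-a_i^{\tens2}\|^2=2-2\alpha_i^2=2\|a_i-\alpha_iU\|^2$. So \eqref{eq:par} gives $t_i(U^{\tens2}-a_i^{\tens2})\bd3\delta$. In a test polynomial we can replace the at most six factors $U^{\tens2}$ by $a_i^{\tens2}$, one at a time. This yields
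\begin{align}\label{eq:conc}
t_i\,(f-f(a_i))\bd18\delta .
\end{align}

\emph{Step 2: Summing over the indices.} If $d_i\bd b$ are scalar polynomials, then
\begin{align}\label{eq:summation}
\sum_i\big|\Et[\alpha_i\beta_id_i]\big|\le b\sum_i\Et[\alpha_i^2]^{1/2}\,\Et[\beta_i^2]^{1/2}\le b\sigma .
\end{align}
Here we used Cauchy--Schwarz twice, together with $A^TU\bd\sqrt\sigma$ and $B^TV\bd\sqrt\sigma$. Thus a sum over all $m$ indices costs only a factor $\sigma$.

By \eqref{eq:sum} we have $\sum_iw_i-1\bd\eta+\kappa^2\nu\le\delta$. Therefore
\begin{align*}
\Big|\Et[f]-\sum_i\Et[w_if]\Big|&\le\delta,\\
\sum_i\big|\Et[w_if]-\Et[w_i]f(a_i)\big|&\le18\sigma\delta&&\text{by \eqref{eq:conc} and \eqref{eq:summation},}\\
\sum_i\big|\Et[w_i]-\Et[w_i^2]\big|&\le3\kappa^2\sigma\delta&&\text{by \eqref{eq:idem} and \eqref{eq:summation}.}
\end{align*}
With $\tilde p_i:=\Et[w_i^2]\ge0$ and $\kappa\ge2$ we obtain $|\Et[f]-\sum_i\tilde p_if(a_i)|\le8\kappa^2\sigma\delta$.

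\emph{Step 3: Removing the known components.} For $j\in J$, the test polynomial $f_j=\sca{\hat a_j,U}^2$ satisfies $f_j(a_j)\ge1-\gamma^2\ge1-\gamma/2$. So (P4) with $q=w_j$ gives
\[
\tfrac\gamma2\,\tilde p_j\le\big|\Et[w_j^2(f_j-f_j(a_j))]\big|=\big|\Et[\alpha_j\beta_j\cdot w_jt_j(f_j-f_j(a_j))]\big| .
\]
By \eqref{eq:conc} and \eqref{eq:summation}, $\sum_{j\in J}\tilde p_j\le72\kappa^4\sigma\delta$. Hence
\[
\Big|\Et[f]-\sum_{i\notin J}\tilde p_if(a_i)\Big|\le74\kappa^4\sigma\delta\le\varepsilon/2 .
\]
The choice $f=1$ shows that $\sum_{i\notin J}\tilde p_i$ is within $\varepsilon/2<1$ of $1$. Normalising this vector changes the sum by at most another $\varepsilon/2$.
\end{proof}

\subsection{Lifting the Components}

We will search for a component among the fourth powers
\[
\varphi_i:=a_i^{\tens4}\in\R^{n^4},\qquad P_i:=\varphi_i\varphi_i^T .
\]
The reason is that these are well-conditioned all at once, with bounds that do not involve $\sigma$.

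\begin{lem}\label{lem:lift}
Let $L:=8\kappa^4$. Then $\sum_iP_i\preceq L\cdot I$, and for all $z\in\R^m$,
\[
L^{-1}\|z\|^2\le\Big\|\sum_iz_iP_i\Big\|^2\le L\|z\|^2 .
\]
\end{lem}

\begin{proof}
By \eqref{eq:tail}, for every $i$ and every $k\ge3$,
\begin{align}\label{eq:rowsum}
\sum_j|\sca{a_i,a_j}|^k\le\kappa^2+\frac{\kappa\sigma}{\sqrt K}\le2\kappa^2 .
\end{align}
So the Gram matrices of the $\varphi_i$ and of the $P_i$ have norm at most $2\kappa^2$. This gives both upper bounds.

For the lower bound, identify $P_i$ with $a_i^{\tens8}$ and put $Q_j:=a_j^*\tens a_j^{\tens7}$. By \eqref{eq:rowsum}, the Gram matrix of the $Q_j$ has norm at most $2\kappa^4$. The matrix $(\sca{Q_j,P_i})_{j,i}$ has ones on the diagonal, and its other entries are bounded by $\mu|\sca{a_i,a_j}|^7$. It is thus within $2\kappa^2\mu\le1/2$ of the identity in spectral norm. Hence
\[
\tfrac14\|z\|^2\le\sum_j\Big\langle Q_j,\sum_iz_iP_i\Big\rangle^2\le2\kappa^4\Big\|\sum_iz_iP_i\Big\|^2 .\qedhere
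\]
\end{proof}

\subsection{Choice of the Discriminatory Polynomial}

\paragraph{A potential function}
The Frobenius norm of $\sum_ip_iP_i$ measures how concentrated $p$ is. But it can be as small as $m^{-1/2}$, which the error $\varepsilon$ of Theorem~\ref{thm:gen} may exceed by far. We therefore use a truncated version with a scale $r>0$. For a symmetric $n^4\times n^4$ matrix $M$, let
\[
\Psi_r(M):=\max\Big\{\sca{F,M}-\frac r2\|F\|^2\ \Big|\ F=F^T,\ \spec F\le1\Big\}.
\]
The maximiser $F_r(M)$ is obtained from $M/r$ by clipping its eigenvalues to $[-1,1]$. An eigenvalue $x$ of $M$ contributes $x^2/(2r)$ to $\Psi_r(M)$ if $|x|\le r$, and $|x|-r/2$ otherwise. From the definition and this formula we read off:
\begin{enumerate}[(i)]
\item $|\Psi_r(M)-\Psi_r(M')|\le\|M-M'\|_*$.
\item $\Psi_r(M)\le\|M\|^2/(2r)$, with equality if $\spec M\le r$.
\item $\Psi_{2r}(M)\ge\Psi_r(M)/2$.
\item $\sca{F_r(M),M}\le2\Psi_r(M)$.
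\end{enumerate}

\paragraph{Regeneration}
Let $J\ne[m]$ and $\Phi:=U^{\tens4}$. For a feasible $\Et$ we write
\[
\bar\varphi:=\Et[\Phi],\qquad\rho:=\Et[\Phi\Phi^T].
\]
Then $\|\bar\varphi\|\le1$, $\rho\succeq0$ and $\tr\rho=1$. Given a symmetric matrix $M$, we use $\Phi^TF\Phi$ with $F=F_r(M)$ as the discriminatory polynomial. Let $\Gen_r(M)$ be a feasible point of $(P_J)$ which maximises its pseudo-expectation, and let $\rho'$ be the corresponding matrix. Since every $P_i$ with $i\notin J$ comes from a feasible point,
\begin{align}\label{eq:regen}
\Psi_r(\rho')\ge\sca{F,\rho'}-\frac r2\|F\|^2\ge\Psi_r(M)+\max_{i\notin J}\sca{F,P_i}-\sca{F,M}.
\end{align}
Let $\Delta:=\conv\{P_i\mid i\notin J\}$ and let $\dist_*$ denote distance in nuclear norm. As $\spec F\le1$, it follows that
\begin{align}\label{eq:regen2}
\Psi_r(\rho')\ge\Psi_r(M)-\dist_*(M,\Delta).
\end{align}

\paragraph{Reweighting}
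Let $\mathcal G$ be a multiset in $\{\pm1\}^{n^4}$, closed under negation, such that the coordinates of a uniform $g\in\mathcal G$ are unbiased and $4$-wise independent. Such a multiset can be constructed in time $n^{O(1)}$ \cite{ABI86}. For every vector $x$ it satisfies $\E_g\sca{g,x}^2=\|x\|^2$ and $\E_g\sca{g,x}^4\le3\|x\|^4$. We fix the constants
\[
\tau:=\frac1{8\kappa},\qquad\theta:=\frac1{40L},\qquad\chi:=\frac{\tau^2\theta}{L^2},\qquad s:=\frac{\sqrt\chi}{40},\qquad\Gamma:=\frac{s^2\chi}{16}.
\]
The number $\Gamma$ is an absolute constant times $\kappa^{-28}$, and $L\varepsilon$ is an absolute constant times $\kappa^{12}\sigma\omega$. So \eqref{eq:hyp} ensures
\begin{align}\label{eq:small}
30L\varepsilon\le\Gamma\le\theta .
\end{align}
For $g\in\mathcal G$ we reweight by $1+s\sca{g,\Phi-\bar\varphi}$, which produces the matrix
\[
M_g:=\rho+sZ_g,\qquad Z_g:=\Et\big[\sca{g,\Phi-\bar\varphi}\,\Phi\Phi^T\big].
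\]
Note that $\tr M_g=1$.

\begin{lem}[Progress]\label{lem:progress}
Let $\Et$ be feasible for $(P_J)$. Suppose that $\theta\le\Psi_r(\rho)\le2\theta$ and that $\|\bar\varphi-\varphi_i\|\ge\tau$ for all $i\notin J$. Then for some $M\in\{\rho\}\cup\{M_g\mid g\in\mathcal G\}$, the matrix $\rho'$ of $\Gen_r(M)$ satisfies
\[
\Psi_r(\rho')\ge\Psi_r(\rho)+\Gamma .
\]
\end{lem}

\begin{proof}
All indices below lie outside $J$. Take $p$ from Theorem~\ref{thm:gen} and put $\xi_i:=\sca{g,\varphi_i-\bar\varphi}$. Then
\begin{align}\label{eq:xi}
\tau^2\le\E_g\xi_i^2\le4,\qquad\E_g\xi_i^4\le12\,\E_g\xi_i^2\le48 .
\end{align}

\emph{Step 1: Passing to the true measure.} We claim that
\begin{align}\label{eq:transfer}
\Big\|\rho-\sum_ip_iP_i\Big\|_*\le\varepsilon,\qquad\E_g\Big\|Z_g-\sum_ip_i\xi_iP_i\Big\|_*\le2\varepsilon .
\end{align}
The first bound is Theorem~\ref{thm:gen} with $k=l=2$. With $k=4$ and $l=2$, the theorem and a singular value decomposition give
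\[
\Et[\Phi^{\tens3}]-\sum_ip_i\varphi_i^{\tens3}=\sum_\ell\varepsilon_\ell\,X_\ell\tens y_\ell,\qquad\sum_\ell|\varepsilon_\ell|\le\varepsilon,
\]
with matrices $X_\ell$ and vectors $y_\ell$ of Euclidean norm one. Contracting the first factor with $g$ leaves $\sum_\ell\varepsilon_\ell(X_\ell^Tg)y_\ell^T$. Its expected nuclear norm is at most $\varepsilon$, because $\E_g\|X_\ell^Tg\|^2=1$. The remaining part of the difference in \eqref{eq:transfer} is $-\sca{g,\bar\varphi}(\rho-\sum_ip_iP_i)$, which contributes at most another $\varepsilon$.

\emph{Step 2: Heavy components.} We may assume that $M=\rho$ fails. Let $F=F_r(\rho)$. By \eqref{eq:regen} and (iv),
\[
\sca{F,P_i}\le4\theta+\Gamma\le\frac1{8L}\qquad\text{for all } i .
\]
Let $\Pi$ project onto the eigenspaces of $\rho$ with eigenvalue at most $r$. Then $I-\Pi\preceq F$ and $\Pi\rho\Pi\preceq rF$. Hence $\|\Pi\varphi_i\|^2\ge7/8$ and $\sca{\Pi P_i\Pi,\rho}\le r/(8L)$.

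Let $H:=\{i\mid p_i>r/(2L)\}$ and $p_H:=\sum_{i\in H}p_i$, so that $|H|\le2Lp_H/r$. The matrix $G:=L^{-1}\sum_{i\in H}\Pi P_i\Pi$ has spectral norm at most $1$ by Lemma~\ref{lem:lift}. It satisfies
\[
\Big\langle G,\sum_ip_iP_i\Big\rangle\ge\frac1L\sum_{i\in H}p_i\|\Pi\varphi_i\|^4\ge\frac{3p_H}{4L},\qquad\sca{G,\rho}\le\frac{|H|\,r}{8L^2}\le\frac{p_H}{4L}.
\]
Now \eqref{eq:transfer} gives $p_H\le2L\varepsilon$. So $\rho^\circ:=\sum_{i\notin H}p_iP_i$ satisfies $\|\rho-\rho^\circ\|_*\le3L\varepsilon$.

\emph{Step 3: Light components.} Let $\zeta_i$ be the number $s\xi_i$ clipped to $[-1,1]$, and put
\[
M_g^\circ:=\sum_{i\notin H}p_i(1+\zeta_i)P_i .
\]
All coefficients lie in $[0,r/L]$. By Lemma~\ref{lem:lift}, $M_g^\circ$ and $\rho^\circ$ have spectral norm at most $r$, so (ii) holds with equality for both. Since $\mathcal G=-\mathcal G$, we have $\E_g\zeta_i=0$. From $\zeta_i^2\ge(s\xi_i)^2-(s\xi_i)^4$ and \eqref{eq:xi} we get $\E_g\zeta_i^2\ge s^2\tau^2/2$. Using the lower and then the upper bound of Lemma~\ref{lem:lift},
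\[
\E_g\|M_g^\circ\|^2-\|\rho^\circ\|^2=\E_g\Big\|\sum_{i\notin H}p_i\zeta_iP_i\Big\|^2\ge\frac{s^2\tau^2}{2L}\sum_{i\notin H}p_i^2\ge\frac{s^2\tau^2}{2L^2}\|\rho^\circ\|^2 .
\]
By (i) and \eqref{eq:small}, $\Psi_r(\rho^\circ)\ge\Psi_r(\rho)-3L\varepsilon\ge\theta/2$. Dividing by $2r$, we conclude
\begin{align}\label{eq:gain}
\E_g\Psi_r(M_g^\circ)\ge\Psi_r(\rho)-3L\varepsilon+\frac{s^2\chi}4 .
\end{align}

\emph{Step 4: Regeneration.} Let $e_g:=\|M_g-M_g^\circ\|_*$. Since $|s\xi_i-\zeta_i|\le(s\xi_i)^4$, Steps 1 and 2 together with \eqref{eq:xi} give
\[
\E_ge_g\le3L\varepsilon+s(2\varepsilon+2p_H)+48s^4\le9L\varepsilon+48s^4 .
\]
The matrix $M_g^\circ$ is a nonnegative combination of the $P_i$, and its trace is within $e_g$ of $\tr M_g=1$. Thus $\dist_*(M_g,\Delta)\le2e_g$. By \eqref{eq:regen2} and (i), the matrix $\rho_g'$ of $\Gen_r(M_g)$ satisfies $\Psi_r(\rho_g')\ge\Psi_r(M_g^\circ)-3e_g$. With \eqref{eq:gain} we arrive at
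\[
\E_g\Psi_r(\rho_g')-\Psi_r(\rho)\ge\frac{s^2\chi}4-144s^4-30L\varepsilon\ge4\Gamma-2\Gamma-\Gamma=\Gamma .
\]
Some $g\in\mathcal G$ is at least as good as the average.
\end{proof}

\subsection{Recovery of One Term}

Algorithm~\ref{alg:one} repeats the step of Lemma~\ref{lem:progress} and adjusts the scale $r$ along the way. A programme restricted to the neighbourhood of the result then improves the accuracy.

\begin{algorithm}[h]
\caption{One new term}\label{alg:one}
\textbf{Input:} $\Tt$, the parameters $K,\kappa,\sigma,\nu$ and the vectors $\hat a_j$ for $j\in J$.\\
\textbf{Require:} $(P_J)$ is feasible.\\
\textbf{Output:} Vectors $\hat a,\hat b,h$.\\
\textbf{Procedure:}
\begin{algorithmic}[1]
\STATE \textbf{Choose} a feasible $\Et$ of $(P_J)$ and set $r:=n^{-4}$.
\REPEAT
\STATE \textbf{Double} $r$ as long as $\Psi_r(\rho)>2\theta$.\label{l:double}
\STATE \textbf{Compute} $\Gen_r(\rho)$ and $\Gen_r(M_g)$ for all $g\in\mathcal G$.
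\STATE \textbf{Replace} $\Et$ by one of these if that raises $\Psi_r(\rho)$ by at least $\Gamma$.
\UNTIL{no replacement was made}
\STATE \textbf{Let} $u$ be a top left singular vector of $\bar\varphi$, read as an $n\times n^3$ matrix.
\STATE \textbf{Find} a new $\Et$ satisfying (P1)--(P3) and $\Et[q^2(4\tau^2-\|U-u\|^2)]\ge0$ for all $q$.\label{l:local}
\STATE \textbf{Let} $\hat a$ and $\hat b$ be top unit eigenvectors of $\Et[UU^T]$ and $\Et[VV^T]$.
\STATE \textbf{Solve} \eqref{eq:third} with $d=16\delta$ and \textbf{output} $\hat a,\hat b,h$.
\end{algorithmic}
\end{algorithm}

\begin{pro}\label{pro:one}
Algorithm~\ref{alg:one} runs in time polynomial in $n$ and $\kappa$. There is an index $i\notin J$ such that $\hat a$ is within $16\delta$ of $\pm a_i$ and
\[
\|\hat a\tens\hat b\tens h-\lambda_i\,a_i\tens b_i\tens c_i\|\le448\,\kappa^5\omega .
\]
\end{pro}

\begin{proof}
\emph{The loop.} At the start, $F=I$ shows $\Psi_r(\rho)\ge1/2$. By (iii), the inequality $\Psi_r(\rho)\ge\theta$ survives each doubling, so it holds throughout. As $\|\rho\|\le1$, property (ii) forces $r\le1/(2\theta)$. Thus $r$ takes $O(\log(n\kappa))$ values, and each value sees at most $\theta/\Gamma+1$ replacements.

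After line~\ref{l:double} we always have $\theta\le\Psi_r(\rho)\le2\theta$. So when the loop ends, Lemma~\ref{lem:progress} yields an $i\notin J$ with $\|\bar\varphi-\varphi_i\|<\tau$. The top singular value of $\bar\varphi$ is then at least $1-\tau$, and the part of $u$ orthogonal to $a_i$ has length at most $\tau/(1-\tau)$. After a change of sign, $\|u-a_i\|\le2\tau$.

\emph{The local programme.} Evaluation at $(a_i,b_i,c_i^*/\lambda_i)$ is feasible in line~\ref{l:local}. Let $\Et$ be any feasible point. Then $U-a_i\bd4\tau$, and so
\[
\alpha_i^*-1=\sca{a_i^*,U-a_i}\bd4\kappa\tau=\tfrac12 .
\]
By the triangle inequality, $\Et\|f\|^2\le4\,\Et\|\alpha_i^*f\|^2$ for vectors $f$ of polynomials of degree at most two. The relations \eqref{eq:rel1}, \eqref{eq:rel2} and \eqref{eq:par} used only (P1)--(P3), and they give
\begin{align*}
\alpha_i^*(V-\beta_ib_i)&=(I-b_ib_i^T)(\alpha_i^*V-t_ib_i)\bd\delta,\\
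\alpha_i^*(a_i-\alpha_iU)&=(\alpha_i^*-t_i\beta_i)(a_i-\alpha_iU)+\beta_it_i(a_i-\alpha_iU)\bd4\delta .
\end{align*}
Modulo (P1), $\|V-\beta_ib_i\|^2=1-\beta_i^2$ and $\|a_i-\alpha_iU\|^2=1-\alpha_i^2$. Hence $\Et[\alpha_i^2]$ and $\Et[\beta_i^2]$ are both at least $1-64\delta^2$.

The matrix $\Et[UU^T]$ is positive semidefinite with trace one. So all its eigenvalues except the largest are at most $64\delta^2$, and
\[
1-64\delta^2\le a_i^T\,\Et[UU^T]\,a_i\le\sca{\hat a,a_i}^2+64\delta^2 .
\]
Thus $\hat a$ is within $16\delta$ of $\pm a_i$. In the same way, $\hat b$ is within $16\delta$ of $\pm b_i$. Lemma~\ref{lem:third} now bounds the error by $7\kappa\cdot16\delta=448\,\kappa^5\omega$.
\end{proof}

\subsection{Recovering all Terms}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start with $J=\emptyset$. As long as $(P_J)$ is feasible, run Algorithm~\ref{alg:one}, output $\hat a\tens\hat b\tens h$ and add $\hat a$ to the list of vectors in (P4). The programme depends only on this list, so the indices need not be known.

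By Proposition~\ref{pro:one}, each round approximates the term of a new index $i\notin J$ to the claimed accuracy. Since $16\delta\le\gamma$, the extended list is admissible for $J\cup\{i\}$. By Theorem~\ref{thm:gen}, the process stops exactly when $J=[m]$. Every round works with the original tensor $\Tt$, so errors do not accumulate. Finally, \eqref{eq:hyp} and $m\le\sigma n$ give $m\le n^2$: either $m\le K$ and the $a_i$ are independent, or $\sigma\le K\le n$. Hence the total running time is polynomial in $n$ and $\kappa$.
\end{proof}

\section{Conclusions and Open Problems}

For a regular decomposition satisfying \eqref{eq:hyp}, a $3$-tensor carries enough information to generate approximate higher moments of measures on its components, and to do so as often as we like. This makes it possible to spread the work of a weight function of high degree over many programmes of constant degree. The independence that is needed concerns only sets whose size is polynomial in $\kappa$ and $\sigma$.

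The result has limits. The degree of the programmes and the powers of $\kappa$ are large, so the algorithm is not practical. Theorem~\ref{thm:unique} compares regular decompositions with each other and gives no lower bound on the rank of $T$. We leave the following questions open.

\begin{enumerate}
\item Can the exponent $5/4$ in Corollary~\ref{kor:rank} be raised to the exponent $3/2$ of uniqueness? The loss is the factor $\sigma$ in \eqref{eq:summation}. For a true solution of \eqref{eq:system} we avoided it by sorting coefficients, and we have no substitute for this step for fake moments.
\item Does approximate uniqueness under \eqref{eq:local} extend beyond $m=K^{3/2}$?
\item The example of Proposition~\ref{pro:sharp} rests on a linear relation among the matrices $a_ia_i^T$. Does a quantitative exclusion of such relations allow exact recovery in the range of Theorem~\ref{thm:main}?
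\end{enumerate}

\end{document}
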